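\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Kmon}{\mathcal{K}_{\mathrm{mon}}}
\newcommand{\Kg}{\mathcal{K}_{\mathrm{gauss}}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\herr}{\widehat{\mathrm{err}}}

\begin{document}

\title{A Note on Optimal Loss Bounds for Learning a\\ Translation Invariant Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we show that the kernel of a large margin classifier can be learned from among \emph{all} translation invariant kernels on $\R^n$ that do not increase along rays, with a number of examples that is \emph{linear} in $n$. No parametric form, bound on the bandwidth or assumption on the data is needed. At margin $\gamma$ the sample complexity is $O(n/\gamma^4)$, and this order is exact once $n\ge\gamma^{-2}\ln^2(1/\gamma)$. For Gaussian kernels with a learned covariance matrix, and for all their mixtures and products, it is $O(n/\gamma^2)$, which is exact once $n\ge\gamma^{-2}$. Earlier distribution-free bounds for these Gaussian kernels are \emph{quadratic} in $n$.
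\end{abstract}

\section{Introduction}

Background on learning the kernel can be found in \cite{lanckriet,hs}. When the kernel is a convex combination of $p$ fixed base kernels, order $(1+\ln p)/\gamma^2$ examples suffice at margin $\gamma$ \cite{cmr,hsm}. In practice the base kernels are not fixed: their bandwidths, their metric and often their shape are fitted to the same data. The known distribution-free bounds for this setting charge for the pseudo-dimension of the kernel family, which in effect counts its parameters \cite{sbd,yc,ld}. For a Gaussian kernel on $\R^n$ with a learned covariance matrix, the charge is of order $n^2$. If the shape of the kernel is free as well, the pseudo-dimension is infinite.

In this paper, we replace the count of parameters by a qualitative condition: the kernel has the form $\psi(x-x')$, and $\psi$ does not increase as we move away from the origin along a line. We prove that the estimation error over all such kernels is $O(\sqrt{n/(\gamma^4m)})$ for a sample of size $m$. Over all mixtures of Gaussian kernels it is $O(\sqrt{n/(\gamma^2m)})$ (Theorem~\ref{thm:main}). When the dimension is large relative to $1/\gamma^2$, both bounds are optimal up to an absolute constant, including the unusual fourth power of the margin (Theorems~\ref{thm:lowg} and~\ref{thm:lowm}).

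The upper bounds rest on one idea. Each of these kernels is, exactly or approximately, an average of kernels that see only five linear functions of the input, and averaging does not increase Rademacher complexity.

\section{Detailed proof}

\subsection{Preliminaries}

Let $\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from a distribution $\mathcal D$ on $\R^n\times\{-1,+1\}$, and let $\hat\E$ denote the average over this sample. The true error and the empirical margin error of $f:\R^n\to\R$ are
\[
\err(f)=\Pr_{\mathcal D}\big(yf(x)\le0\big),\qquad
\herr^{\gamma}(f)=\frac1m\big|\{i:y_if(x_i)<\gamma\}\big|.
\]
The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

A kernel $\kappa$ with feature map $\phi_\kappa$, and a family $\K$ of kernels, define the classes
\[
\F_\kappa=\{x\mapsto\langle w,\phi_\kappa(x)\rangle:\|w\|\le1\},\qquad
\F_\K=\bigcup_{\kappa\in\K}\F_\kappa .
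\]
If $K$ is the kernel matrix of $\kappa$ on finitely many points $x_i$, then
\begin{equation}\label{eq:support}
\sup_{f\in\F_\kappa}\sum_i\alpha_if(x_i)=\sqrt{\alpha^\top K\alpha}.
\end{equation}
For a convex combination $\kappa=\sum_j\lambda_j\kappa_j$, concatenating the feature maps shows that
\begin{equation}\label{eq:sum}
\sum_jc_jf_j\in\F_\kappa\quad\text{whenever } f_j\in\F_{\kappa_j}\text{ and }\sum_jc_j^2/\lambda_j\le1 .
\end{equation}

\begin{definition}
A \emph{profile} is a continuous, even, positive definite function $\psi:\R^n\to\R$ with $\psi(0)=1$. We identify it with the kernel $\psi(x-x')$. It is \emph{monotone} if $t\mapsto\psi(tz)$ is non-increasing on $[0,\infty)$ for every $z\in\R^n$. We write $\Kmon$ for the family of all monotone profiles. We write $\Kg\subset\Kmon$ for the family of all mixtures of the Gaussian profiles
\[
\psi_A(z)=\exp(-z^\top Az/2),\qquad A\succeq0 .
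\]
\end{definition}

By Bochner's theorem, the profiles are exactly the functions $\psi(z)=\E\cos\langle\omega,z\rangle$, where $\omega$ is a random vector. Note that $\psi\in\F_\psi$. A monotone profile is non-negative, because its limit along the ray through $z$ is $\Pr(\langle\omega,z\rangle=0)$.

Both families are therefore closed under convex combinations, products and linear maps of the input. By Schoenberg's theorem \cite{schoenberg}, $\Kg$ contains the Laplace, Mat\'ern and rational quadratic kernels under every Mahalanobis metric. It also contains the additive and ANOVA kernels built from them. The family $\Kmon$ contains many further kernels, such as the compactly supported triangular, spherical and Wendland kernels.

\begin{definition}
A class $\F$ \emph{$\gamma$-shatters} the points $x_1,\dots,x_D$ if for every $y\in\{\pm1\}^D$ some $f\in\F$ has $y_if(x_i)\ge\gamma$ for all $i$.
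\end{definition}

\subsection{Rademacher complexity bounds for translation invariant kernels}

We first collect the known results that we use.

\begin{definition}[Rademacher complexity]
With $\sigma$ uniform on $\{\pm1\}^m$, the \emph{empirical Rademacher complexity} of $\F$ is
\[
\hat R_m(\F)=\E_\sigma\sup_{f\in\F}\frac2m\sum_{i=1}^m\sigma_if(x_i).
\]
\end{definition}

\begin{theorem}[\cite{bm}, in the form used in \cite{hsm}]\label{thm:rad}
Let $\mathcal A:\R\to[0,1]$ be $L$-Lipschitz and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $f\in\F$ satisfies
\[
\E_{\mathcal D}\,\mathcal A(yf(x))\le\hat\E\,\mathcal A(yf(x))+L\hat R_m(\F)+3\sqrt{\frac{\ln(2/\delta)}{2m}} .
\]
\end{theorem}

Our classes consist of continuous functions on $\R^n$, so the suprema involved can be taken over countable subsets and are measurable. The next result is the entropy bound for a Rademacher chaos of order two. Ying and Campbell \cite{yc} introduced it to kernel learning.

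\begin{theorem}[{\cite[Section 5.1]{dg}}]\label{thm:chaos}
Let $\mathcal B$ be a set of symmetric $m\times m$ matrices with entries in $[-1,1]$. Let $\mathcal N(\varepsilon)$ be its covering number in the metric $\|B-B'\|_F/m$. Then
\[
\E_\sigma\sup_{B\in\mathcal B}\sigma^\top B\sigma\le Cm\Big(1+\int_0^2\ln\mathcal N(\varepsilon)\,d\varepsilon\Big).
\]
\end{theorem}

\begin{theorem}[{\cite[Theorem 2.6.7]{vw}, \cite[Chapters 8 and 11]{ab}}]\label{thm:pdim}
\
\begin{enumerate}
\item[(i)] A class of pseudo-dimension at most $D$, where $D\ge1$, with values in an interval of length $V$ has covering numbers $\ln\mathcal N(\varepsilon)\le CD\ln(2V/\varepsilon)$ in $L^2(P)$, for every probability measure $P$ and $0<\varepsilon\le V$.
\item[(ii)] Composition with a fixed non-decreasing function does not increase the pseudo-dimension.
\item[(iii)] If $q_W(z)$ is, for each $z$, a quadratic polynomial in $W\in\R^k$, then the class $\{q_W\}$ has pseudo-dimension at most $Ck$.
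\end{enumerate}
\end{theorem}

Together, these control any family whose members are averages over five-dimensional projections.

\begin{theorem}\label{thm:proj}
Let $h:[0,\infty)\to[-1,1]$ have total variation at most $V$, where $V\ge2$. Suppose that every profile in $\K$ can be written as $\psi(z)=\E\,h(\|Wz\|)$ for some random $5\times n$ matrix $W$, whose law may depend on $\psi$. Then, on every sample,
\[
\hat R_m(\F_\K)\le C\sqrt{\frac{n\ln V}{m}} .
\]
\end{theorem}

\begin{proof}
Let $B_W$ be the matrix with entries $h(\|W(x_i-x_j)\|)$. Every kernel matrix of the family is an average of the matrices $B_W$. By Equation~\eqref{eq:support} and Jensen's inequality,
\[
\hat R_m(\F_\K)\le\frac2m\sqrt{\E_\sigma\sup_W\sigma^\top B_W\sigma}.
\]
Write $h=h_+-h_-$, where $h_\pm$ are non-decreasing and take values in intervals of length $V$. The function $\|Wz\|^2$ is quadratic in the $5n$ entries of $W$. By Theorem~\ref{thm:pdim}, each of the two classes $\{z\mapsto h_\pm(\|Wz\|)\}$ has pseudo-dimension at most $Cn$.

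Cover both classes at radius $\varepsilon/2$, with $P$ uniform on the $m^2$ differences $x_i-x_j$. This gives $\ln\mathcal N(\varepsilon)\le Cn\ln(4V/\varepsilon)$ for the set $\{B_W\}$. Theorem~\ref{thm:chaos} now yields $\E_\sigma\sup_W\sigma^\top B_W\sigma\le Cmn\ln V$.
\end{proof}

Bochner's theorem is a representation of this type with $h=\cos$, which has infinite variation. We obtain finite variation in two ways. For $0<\eta\le1/2$, let $T=1+U_1+U_2$, where $U_1,U_2$ are independent and uniform on $[0,\eta/2]$. For any profile $\psi$, put
\[
\psi^{\eta}(z)=\E\,\psi(Tz).
\]
This is $\psi$ with a slightly randomised bandwidth. Let $\K_\eta$ be the family of all profiles of this form.

\begin{theorem}\label{thm:two}
On every sample,
\[
\hat R_m(\F_{\Kg})\le C\sqrt{\frac nm}
\qquad\text{and}\qquad
\hat R_m(\F_{\K_\eta})\le C\sqrt{\frac{n\ln(1/\eta)}m}.
\]
\end{theorem}

\begin{proof}
Let $\theta$ be uniform on the unit sphere of $\R^5$. Its first coordinate has density $\frac34(1-t^2)$ on $[-1,1]$. Hence $\E\cos\langle\theta,u\rangle=h(\|u\|)$, where
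\[
h(s)=\frac{3(\sin s-s\cos s)}{s^3}.
\]
This function is smooth and $h'(s)=O(s^{-2})$, so its total variation is an absolute constant.

Let $W$ have five independent $N(0,A)$ rows. For every unit vector $\theta$, the vector $W^\top\theta$ has law $N(0,A)$. Therefore
\[
\E_W\,h(\|Wz\|)=\E_\theta\E_W\cos\langle W^\top\theta,z\rangle=\psi_A(z).
\]
Drawing $A$ at random represents every member of $\Kg$ with the same $h$. Theorem~\ref{thm:proj} gives the first bound.

For the second bound, let $\psi(z)=\E\cos\langle\omega,z\rangle$. Then $\psi^\eta(z)=\E_\omega h_\eta(|\langle\omega,z\rangle|)$, where
\[
h_\eta(s)=\E\cos(Ts)=\cos\big((1+\eta/2)s\big)\,S(\eta s/4),\qquad S(t)=\Big(\frac{\sin t}t\Big)^2 .
\]
Both $S$ and $S'$ are integrable, so $h_\eta$ has total variation at most $C/\eta$. Apply Theorem~\ref{thm:proj} to the matrix $W$ whose only non-zero row is $\omega$.
\end{proof}

We next show that a small change of bandwidth barely changes a monotone profile, uniformly over all such profiles. The lemma is a quantitative form of the classical fact that the conjugate function is unbounded at a jump \cite{zygmund}.

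\begin{lemma}\label{lem:stable}
For every $\psi\in\Kmon$, $z\in\R^n$ and $0<\eta<1$,
\[
0\le\psi(z)-\psi\big((1+\eta)z\big)\le\frac{\pi}{\ln(1/\eta)} .
\]
Consequently $\sup_z|\psi(z)-\psi^\eta(z)|\le\pi/\ln(1/\eta)$ for $\eta\le1/2$.
\end{lemma}

\begin{proof}
Put $\varphi(t)=\psi(tz)=\E\cos(t\xi)$, where $\xi=|\langle\omega,z\rangle|$. Define
\[
G(t)=\frac1{2\pi}\ln\frac{(1+t)^2+\eta^2}{(1-t)^2+\eta^2},\qquad t\ge0 .
\]
Then $G\ge0$, $G$ vanishes at $0$ and at infinity, and $G\ge\frac1\pi\ln(1/\eta)$ on $[1,1+\eta]$. Its derivative is
\[
G'(t)=\frac1\pi\Big[\frac{1+t}{(1+t)^2+\eta^2}+\frac{1-t}{(1-t)^2+\eta^2}\Big]
=\frac2\pi\int_0^\infty e^{-\eta s}\sin s\,\cos(ts)\,ds .
\]
Since $G'(t)=O(t^{-2})$, Fourier inversion gives $\int_0^\infty G'(t)\cos(ts)\,dt=e^{-\eta s}\sin s$ for all $s\ge0$. By monotonicity, $-d\varphi$ is a non-negative measure. Integrating by parts,
\[
\frac{\ln(1/\eta)}\pi\big(\varphi(1)-\varphi(1+\eta)\big)
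\le\int_0^\infty G\,(-d\varphi)
=\int_0^\infty G'\varphi\,dt
=\E\big[e^{-\eta\xi}\sin\xi\big]\le1 .
\]
The last claim follows from $1\le T\le1+\eta$.
\end{proof}

Kernels that are uniformly close have function classes that are uniformly close.

\begin{lemma}\label{lem:close}
Suppose that $|\kappa-\tilde\kappa|\le\varepsilon^2$ everywhere. Then for every $f\in\F_\kappa$ there is $\tilde f\in\F_{\tilde\kappa}$ with $\sup_x|f(x)-\tilde f(x)|\le\varepsilon$.
\end{lemma}

\begin{proof}
For any points $x_1,\dots,x_k$ and any $\alpha\in\R^k$, Equation~\eqref{eq:support} gives
\[
\sum_i\alpha_if(x_i)\le\sqrt{\alpha^\top K\alpha}\le\sqrt{\alpha^\top\tilde K\alpha}+\varepsilon\|\alpha\|_1 .
\]
The right side is the support function of the compact convex set
$\{(\tilde f(x_i))_i:\tilde f\in\F_{\tilde\kappa}\}+[-\varepsilon,\varepsilon]^k$, so $(f(x_i))_i$ belongs to this set. Hence any finitely many of the sets
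\[
\{w:\|w\|\le1,\ |\langle w,\phi_{\tilde\kappa}(x)\rangle-f(x)|\le\varepsilon\},\qquad x\in\R^n,
\]
have a common point. These sets are weakly compact, so all of them have a common point.
\end{proof}

We can now prove the generalisation error bounds.

\begin{theorem}\label{thm:main}
Let $\gamma\in(0,1]$ and $\delta\in(0,1)$, and let $\mathcal D$ be any distribution on $\R^n\times\{\pm1\}$. With probability at least $1-\delta$, every $f\in\F_{\Kmon}$ satisfies
\[
\err(f)\le\herr^\gamma(f)+C\sqrt{\frac{n}{\gamma^4m}}+3\sqrt{\frac{\ln(2/\delta)}{2m}} .
\]
Also, with probability at least $1-\delta$, every $f\in\F_{\Kg}$ satisfies
\[
\err(f)\le\herr^\gamma(f)+C\sqrt{\frac{n}{\gamma^2m}}+3\sqrt{\frac{\ln(2/\delta)}{2m}} .
\]
\end{theorem}

\begin{proof}
Take $\eta=\exp(-16\pi/\gamma^2)$. By Lemmas~\ref{lem:stable} and~\ref{lem:close}, every $f\in\F_{\Kmon}$ is uniformly within $\gamma/4$ of some $\tilde f\in\F_{\K_\eta}$. Let $\mathcal A(s)$ equal $1$ for $s\le\gamma/4$, equal $0$ for $s\ge3\gamma/4$, and be linear in between. With probability at least $1-\delta$, for all such $f$,
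\begin{align*}
\err(f)&\le\E_{\mathcal D}\,\mathcal A(y\tilde f(x))\\
&\le\hat\E\,\mathcal A(y\tilde f(x))+\frac2\gamma\hat R_m(\F_{\K_\eta})+3\sqrt{\frac{\ln(2/\delta)}{2m}}\\
&\le\herr^\gamma(f)+\frac2\gamma\hat R_m(\F_{\K_\eta})+3\sqrt{\frac{\ln(2/\delta)}{2m}}\\
&\le\herr^\gamma(f)+\frac C\gamma\sqrt{\frac{n}{\gamma^2m}}+3\sqrt{\frac{\ln(2/\delta)}{2m}} .
\end{align*}
The first and third lines use $|f-\tilde f|\le\gamma/4$. The second is Theorem~\ref{thm:rad}, and the fourth is Theorem~\ref{thm:two}. For $\Kg$, use the same chain with $\tilde f=f$ and the first bound of Theorem~\ref{thm:two}.
\end{proof}

\subsection{Matching lower bounds}

Suppose that a class $\gamma$-shatters $D$ points, and let $x$ be uniform on them. This has two standard consequences (see \cite[Chapter 5]{ab}). First, every algorithm needs $D/2$ examples to reach expected error below $1/4$ on all distributions that the class separates with margin $\gamma$. Second, if the labels are fair coin flips and $m\ge D$, then fitting the majority label at each point gives
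\[
\E\sup_f\big(\err(f)-\herr^\gamma(f)\big)\ge c\sqrt{D/m}.
\]
It is therefore enough to exhibit large shattered sets. We use Sauer's lemma in the following form: for $N\ge3$, a set containing at least half of $\{\pm1\}^N$ takes all sign patterns on some set of at least $N/3$ coordinates.

For Gaussian kernels, a single learned covariance matrix and an offset already suffice.

\begin{theorem}\label{thm:lowg}
Let $\K=\{\frac12(1+\psi_A):A\succeq0\}\subset\Kg$. If $n\ge4$ and $\gamma\le c$, then $\F_\K$ $\gamma$-shatters at least $c\min\{n/\gamma^2,\,n^2\}$ points.
\end{theorem}

\begin{proof}
Let $2\le k\le n/2$. In $\R^{2k}$, take the $k^2$ points $x_{ij}=e_i+e_{k+j}$. There is an absolute constant $C_0\ge1$ such that at least half of the matrices $Y\in\{\pm1\}^{k\times k}$ have operator norm at most $C_0\sqrt k$ \cite[Theorem 4.4.5]{vershynin}. For such a $Y$, put $t=1/(C_0\sqrt k)$ and
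\[
A=\begin{pmatrix}I&-tY\\-tY^\top&I\end{pmatrix}\succeq0,\qquad f=\tfrac12\big(\psi_A-e^{-1}\big).
\]
By \eqref{eq:sum}, $f\in\F_\K$. Since $\psi_A(x_{ij})=e^{-1+tY_{ij}}$, we have $Y_{ij}f(x_{ij})\ge t/(4e)$. By Sauer's lemma, at least $k^2/3$ of the points are shattered with this margin.

Place copies of these points in $\lfloor n/2k\rfloor$ disjoint groups of coordinates, and take $A$ block diagonal. The same formula for $f$ then shatters at least $nk/12$ points. Finally, choose $k=\min\{\lfloor n/2\rfloor,\lfloor(4eC_0\gamma)^{-2}\rfloor\}$.
\end{proof}

The construction for monotone profiles has two parts. A Riesz product \cite{zygmund} stores the labels in very narrow bumps of height about $\gamma^2$. Such bumps destroy monotonicity, so we place them where a second profile drops steeply. The next lemma supplies drops as steep as Lemma~\ref{lem:stable} permits.

\begin{lemma}\label{lem:stairs}
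For $0<\eta\le1/2$ there is an even, non-negative, positive definite function $g$ on $\R$ that is non-increasing on $[0,\infty)$ and satisfies $g(0)\le2\ln(2/\eta)+1$ and $|g'|\le2/\eta$. Moreover, for every integer $k\ge1$,
\[
-s\,g'(s)\ge\frac{2^{-k}}{16}\cdot\frac{\eta}{\eta^2+(s-k)^2}\qquad\text{whenever }|s-k|\le\tfrac12 .
\]
\end{lemma}

\begin{proof}
Put
\begin{align*}
g(s)&=\int_0^\infty\cos(\omega s)\,\frac{e^{-\eta\omega}}\omega\Big[2(1-e^{-\omega})+\sum_{k\ge1}2^{-k-1}\sin(k\omega)\Big]d\omega\\
&=\ln\frac{(1+\eta)^2+s^2}{\eta^2+s^2}+\sum_{k\ge1}2^{-k-2}\Big[\arctan\frac{k+s}\eta+\arctan\frac{k-s}\eta\Big].
\end{align*}
The sine series has absolute value at most $\min\{\omega,\frac12\}\le2(1-e^{-\omega})$, so $g$ is positive definite. Each term in the second line decreases to zero on $[0,\infty)$, and the bounds on $g(0)$ and $g'$ follow from that line. The $k$th term contributes
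\[
2^{-k-2}\Big[\frac\eta{\eta^2+(k-s)^2}-\frac\eta{\eta^2+(k+s)^2}\Big]
\]
to $-g'(s)$. When $|s-k|\le\frac12$, the second fraction is at most half of the first, and $s\ge\frac12$.
\end{proof}

Write $\partial F(z)=\frac d{dt}F(tz)\big|_{t=1}$ for the derivative along a ray. The functions below are Lipschitz, and on each ray they are differentiable except at finitely many points. Inequalities involving $\partial$ are asserted away from those points. We first construct one block of coordinates.

\begin{lemma}\label{lem:block}
There is an absolute constant $C_1$ such that the following holds for all sufficiently small $\rho>0$. Let
\[
d=\lceil\rho^{-2}\ln^2(1/\rho)\rceil,\qquad N=\lfloor d/(120\rho^4)\rfloor .
\]
There are points $x_1,\dots,x_N\in\R^{2d}$, a set $U\subset\R^{2d}$ and a monotone profile $H$ on $\R^{2d}$ such that, for at least half of all $y\in\{\pm1\}^N$, there are profiles $R^+,R^-$ satisfying
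\begin{enumerate}
\item[(a)] $y_i\big(R^+(x_i)-R^-(x_i)\big)\ge\rho$ for all $i$;
\item[(b)] $R^+=R^-$ and $|R^\pm|\le H$ on $U$, while $|R^\pm|\le6\rho H$ outside $U$;
\item[(c)] $|\partial(R^++R^-)|+\rho\,|\partial(R^+-R^-)|\le-C_1\,\partial H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set
\[
L=\lceil20/\rho^2\rceil,\qquad Q=\lceil e^{1/\rho^2}\rceil,\qquad \tau=e^{-2/\rho^2},\qquad M=2N\sqrt d .
\]
Note that $d$, $N$ and $M$ are bounded by polynomials in $1/\rho$.

\medskip\noindent\emph{Step 1: the points.}
Choose $b_1,\dots,b_N\in\{0,1\}^d$ such that
\begin{equation}\label{eq:parity}
\sum_{i\in S}b_i\ \text{ has at least $d/4$ odd coordinates whenever }1\le|S|\le2L .
\end{equation}
A uniformly random choice works with positive probability. Indeed, each $S$ fails with probability at most $e^{-d/8}$ by Hoeffding's inequality, and there are at most $(N+1)^{2L}=\exp(O(\rho^{-2}\ln(1/\rho)))$ such sets.

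Draw $v_1,\dots,v_N$ independently and uniformly from $\{1,\dots,Q\}^d$, and put $x_i=(b_i,v_i/Q)$. These points have norm at most $\sqrt{2d}$ and lie in the lattice $\Lambda=\Z^d\times Q^{-1}\Z^d$.

\medskip\noindent\emph{Step 2: the Riesz products.}
For $a\in\{-1,0,1\}^N$, let $|a|$ be the size of its support, and let $x(a)=\sum_ia_ix_i$ and $y(a)=\prod_{i:a_i\ne0}y_i$. Then
\begin{equation}\label{eq:riesz}
0\le\prod_{i=1}^N\big(1\pm2\rho y_i\cos\langle\omega,x_i\rangle\big)=\sum_{u\in\Lambda}r^\pm(u)\,e^{\mathrm i\langle\omega,u\rangle},
\qquad r^\pm(u)=\sum_{a:\,x(a)=u}(\pm\rho)^{|a|}y(a).
\end{equation}
Split $r^\pm=r^\pm_{\rm lo}+r^\pm_{\rm hi}$ according to whether $|a|\le L$ or $|a|>L$.

By \eqref{eq:parity}, all the vectors $a$ that contribute to $r^\pm_{\rm lo}(u)$ have the same support. If there are any, we call the size $j$ of this support the \emph{order} of $u$. Otherwise $r^\pm_{\rm lo}(u)=0$. It follows that
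\begin{equation}\label{eq:lo}
r^\pm_{\rm lo}(0)=1,\qquad r^\pm_{\rm lo}(x_i)=\pm\rho y_i,\qquad
|r^\pm_{\rm lo}(u)|\le(2\rho)^j,\qquad r^-_{\rm lo}(u)=(-1)^jr^+_{\rm lo}(u).
\end{equation}

We now show that $r^\pm_{\rm hi}$ is negligible. Bonami's inequality \cite{bonami} states that, for uniform random signs $y$,
\[
\E_y\Big(\sum_Sc_S\prod_{i\in S}y_i\Big)^6\le\Big(\sum_S5^{|S|}c_S^2\Big)^3 .
\]
Exactly $2^{|S|}$ vectors $a$ have support $S$. By the Cauchy--Schwarz inequality,
\[
\E_y\sum_ur^\pm_{\rm hi}(u)^6\le\sum_u\Big(\sum_{a:\,x(a)=u,\ |a|>L}(10\rho^2)^{|a|}\Big)^3 .
\]
The right side is a sum over triples $(a,a',a'')$ with $x(a)=x(a')=x(a'')$. The triples with $a=a'=a''$ contribute at most
\[
\sum_{j>L}\binom Nj2^j(10\rho^2)^{3j}\le\sum_{j>L}\Big(\frac{2000\,eN\rho^6}{j}\Big)^j\le2^{-L},
\]
because $N\rho^6/L\to0$ as $\rho\to0$. Any other triple occurs with probability at most $Q^{-d}$ over the $v_i$. To see this, take an index $i$ at which two of its members differ, and condition on all the vectors except $v_i$. The expected contribution of these triples is thus at most
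\[
Q^{-d}(1+20\rho^2)^{3N}\le e^{-d/\rho^2+60\rho^2N}\le e^{-d/(2\rho^2)}\le2^{-L}.
\]
We can therefore fix the $v_i$ so that $\E_y\sum_u\big(r^+_{\rm hi}(u)^6+r^-_{\rm hi}(u)^6\big)\le2^{2-L}$. By Markov's inequality, at least half of all $y$ satisfy
\[
\max_u|r^\pm_{\rm hi}(u)|\le2^{(3-L)/6}\le\tau .
\]
Fix such a $y$, and put $\tilde r^\pm=r^\pm/r^\pm(0)$. Since $|r^\pm(0)-1|\le\tau$, we have
\begin{equation}\label{eq:hi}
\tilde r^\pm(0)=1,\qquad|\tilde r^\pm(u)-r^\pm_{\rm lo}(u)|\le4\tau\quad\text{for all }u .
\end{equation}

\medskip\noindent\emph{Step 3: the profiles.}
Let $\ell=1/(2Q)$ and $\beta(z)=(1-\|z\|/\ell)_+^{2d}$. Askey \cite{askey} proved that $(1-\|z\|)_+^\nu$ is positive definite on $\R^k$ for $\nu\ge(k+1)/2$, so $\beta$ is a monotone profile. Define
\[
R^\pm(z)=\sum_{u\in\Lambda}\tilde r^\pm(u)\,\beta(z-u),\qquad U=\{z:\|z\|<\ell\}.
\]
The sum is finite, and the open balls of radius $\ell$ around the points of $\Lambda$ are disjoint. By \eqref{eq:riesz}, the Fourier transforms of $R^\pm$ are non-negative. Hence $R^\pm$ are profiles, and (a) follows from \eqref{eq:lo} and \eqref{eq:hi}.

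Take $g$ from Lemma~\ref{lem:stairs} with $\eta=\ell/d^{3/2}$, and put
\[
F(z)=\beta(z)+e^{-\|z\|/M}+\frac{\rho^2}d\sum_{l=1}^dg(z_l),\qquad H=1-\frac{F(0)}{10}+\frac F{10}.
\]
Each of the three terms of $F$ is non-negative, positive definite and non-increasing along rays. Since $\ln(2/\eta)=(1+o(1))\rho^{-2}$, we have $F(0)\le5$. So $H$ is a monotone profile and $H\ge\frac12$.

\medskip\noindent\emph{Step 4: proof of (b).}
Outside $U$ we have $|R^\pm|\le2\rho+4\tau\le6\rho H$. On $U$ we have $R^\pm=\beta$, so it remains to check that $\beta\le H$. This is clear when $\beta(z)\le\frac12$.

Otherwise put $\lambda=d\|z\|/\ell$. From $\frac12<\beta(z)\le e^{-2\lambda}$ we get $\lambda\le1-\beta(z)$. Using $|g'|\le2/\eta$,
\[
F(0)-F(z)\le(1-\beta(z))+\lambda+2\rho^2\lambda\le3(1-\beta(z)).
\]
Hence $1-H(z)\le1-\beta(z)$, as required.

\medskip\noindent\emph{Step 5: proof of (c).}
It suffices to bound the left side of (c) by $-C\,\partial F$. On $U$ it equals $-2\,\partial\beta\le-2\,\partial F$, and outside all the balls it vanishes. So let $z$ lie in the ball around a point $u\ne0$ that occurs in \eqref{eq:riesz}, and put $\lambda=d\|z-u\|/\ell$. Then $\|z\|\le M$ and
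\begin{equation}\label{eq:slope}
\big|\partial[\beta(\cdot-u)](z)\big|\le\|z\|\,\frac{2d}\ell\,e^{-\lambda}.
\end{equation}

By \eqref{eq:hi}, replacing $\tilde r^\pm(u)$ by $r^\pm_{\rm lo}(u)$ changes the left side of (c) by at most $64\,\tau Qd\|z\|$. For small $\rho$,
\[
64\,\tau Qd\|z\|\le\frac{\|z\|}{eM}\le-\partial\big[e^{-\|\cdot\|/M}\big](z),
\]
so the second term of $F$ accounts for this change.

It remains to treat $r^\pm_{\rm lo}(u)$ when $u$ has order $j\ge1$. Considering even and odd $j$ separately in \eqref{eq:lo}, and using $\rho\le\frac18$, gives
\[
|r^+_{\rm lo}(u)+r^-_{\rm lo}(u)|+\rho\,|r^+_{\rm lo}(u)-r^-_{\rm lo}(u)|\le128\rho^24^{-j}.
\]
Here $\|z\|\le2j\sqrt d$. By \eqref{eq:slope}, these coefficients contribute at most
\begin{equation}\label{eq:up}
512\,\rho^2\,j4^{-j}\,e^{-\lambda}/\eta .
\end{equation}

By \eqref{eq:parity}, at least $d/4$ indices $l\le d$ have $|u_l|\in\{1,\dots,j\}$. At most $d/8$ indices have $|z_l-u_l|>\|z-u\|\sqrt{8/d}=\sqrt8\,\eta\lambda$. Applying Lemma~\ref{lem:stairs} to the remaining $d/8$ or more indices, we find that the third term of $F$ contributes at least
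\[
\frac{\rho^2\,2^{-j}}{128\,\eta\,(1+8\lambda^2)}
\]
to $-\partial F(z)$. Both $j2^{-j}$ and $(1+8\lambda^2)e^{-\lambda}$ are bounded, so this is at least a constant multiple of \eqref{eq:up}.
\end{proof}

Multiplying blocks together gives the lower bound.

\begin{theorem}\label{thm:lowm}
If $\gamma\le c$ and $n\ge\gamma^{-2}\ln^2(1/\gamma)$, then $\F_{\Kmon}$ $\gamma$-shatters at least $cn/\gamma^4$ points of $\R^n$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:block} with $\rho=\gamma\sqrt{4+12C_1}$. The hypothesis on $n$ gives $2d\le n$. Split $z\in\R^n$ into $k=\lfloor n/2d\rfloor$ blocks $z^1,\dots,z^k\in\R^{2d}$, ignoring any coordinates left over. For each block $b$, choose any labelling $y^b$ allowed by the lemma, with profiles $R^\pm_b$. Define the profiles
\[
\Psi^\pm(z)=\prod_bR_b^\pm(z^b),\qquad\bar H(z)=\prod_bH(z^b),\qquad
\psi=\frac{\Psi^++\Psi^-+6C_1\bar H}{2+6C_1}.
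\]

We claim that $\psi$ is monotone. Let $\Psi_b^\pm$ and $\bar H_b$ denote the products with block $b$ omitted. By (b), $|\Psi^\pm_b|\le\bar H_b$. We also have $|\Psi_b^+-\Psi_b^-|\le12\rho\bar H_b$. Indeed, the difference vanishes if all the other blocks lie in $U$, and otherwise each product has a factor bounded by $6\rho H$. The product rule and (c) give
\begin{align*}
\partial(\Psi^++\Psi^-)
&=\frac12\sum_b\Big[\partial(R_b^++R_b^-)\,(\Psi_b^++\Psi_b^-)+\partial(R_b^+-R_b^-)\,(\Psi_b^+-\Psi_b^-)\Big]\\
&\le-6C_1\sum_b\partial H(z^b)\,\bar H_b=-6C_1\,\partial\bar H .
\end{align*}
Thus $\partial\psi\le0$, which proves the claim.

By \eqref{eq:sum}, the function $f=(\Psi^+-\Psi^-)/\sqrt{4+12C_1}$ belongs to $\F_\psi$. Let $x_i^b\in\R^n$ equal $x_i$ in block $b$ and zero elsewhere. By (a), $y_i^bf(x_i^b)\ge\gamma$ for all $i$ and $b$. The labellings of different blocks were chosen separately. Applying Sauer's lemma in each block therefore gives a $\gamma$-shattered set of size at least $kN/3\ge cn/\gamma^4$.
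\end{proof}

\section{Discussion}

In our notation, for a family of pseudo-dimension $D$, the estimation errors obtained by Srebro and Ben-David \cite{sbd} and by Ying and Campbell \cite{yc} are
\[
\tilde O\bigg(\sqrt{\frac{D+1/\gamma^2}m}\bigg)\qquad\text{and}\qquad\tilde O\bigg(\sqrt{\frac D{\gamma^2m}}\bigg),
\]
respectively, where $\tilde O$ hides logarithms. The second bound also covers the convex hull of the family. It was refined in \cite{ld}, and bounds of this kind were extended to dependent data in \cite{truong}. The learnability of Gaussian families was studied in \cite{yz,mpwz}. Bounds for metric learning such as \cite{vb} can depend more mildly on the dimension, but they require the inputs and the metric to be bounded.

For Gaussian kernels with a learned covariance matrix, the bounds above are applied with $D=n(n+1)/2$. Theorem~\ref{thm:main} replaces this by $n$ in the multiplicative bound. It also shows when the additive bound is the better one. A single Gaussian kernel $\gamma$-shatters $c/\gamma^2$ well separated points. Combining this fact with Theorems~\ref{thm:main} and~\ref{thm:lowg} and with \cite{sbd}, the sample complexity at constant accuracy of one learned Gaussian kernel with an offset is
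\[
\min\big\{n/\gamma^2,\ n^2+1/\gamma^2\big\},
\]
up to logarithms. The additive bound therefore has the right order only when $1/\gamma^2$ is at least about $n$.

The bound of \cite{hsm} for $p$ fixed normalised kernels has an estimation term of order $\gamma^{-1}\sqrt{(1+\ln p)/m}$. Our argument allows each base kernel to be learned as well. Suppose that the input consists of $p$ groups of $n$ features, and that we take a convex combination of kernels, one on each group. In the proof of Theorem~\ref{thm:proj} the covering numbers are multiplied by $p$, and nothing else changes. The estimation term becomes
\[
\frac C\gamma\sqrt{\frac{n+\ln p}m}\quad\text{for }\Kg,\qquad\qquad
\frac C\gamma\sqrt{\frac{n/\gamma^2+\ln p}m}\quad\text{for }\Kmon .
\]

We know of no earlier distribution-free bound for $\Kmon$ in dimension $n\ge2$. Neither of its defining conditions can simply be dropped. Without monotonicity, the profiles $\cos(\omega z)$ shatter arbitrarily large subsets of the line with constant margin. Without translation invariance, we could use the kernel that equals $1$ when $x=x'$ or both points lie in a given convex set, and $\frac12$ otherwise. These kernels do not increase along rays, yet they shatter any finite subset of a circle with margin $\frac14$. On the other hand, the upper bound uses monotonicity only through Lemma~\ref{lem:stable}. Any family with $|\psi(tz)-\psi(z)|\le\gamma^2/16$ for all $z$ and $1\le t\le1+\eta$, where $\eta\le\frac12$, has estimation term at most $C\gamma^{-1}\sqrt{n\ln(1/\eta)/m}$.

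Representing a kernel as an average over projections is a classical device. It underlies the turning bands method \cite{matheron} and random Fourier features \cite{rr}. What we add is the choice of a representation with bounded variation. The resulting bounds are not specific to classification. For $m\ge n$, taking $\ln(1/\eta)=\sqrt{m/n}$ in Theorem~\ref{thm:two} and Lemmas~\ref{lem:stable} and~\ref{lem:close} gives
\[
\hat R_m(\F_{\Kmon})\le C(n/m)^{1/4}.
\]
This bound, and the bound $C\sqrt{n/m}$ for $\Kg$, apply to Lipschitz losses and to the maximum mean discrepancy with an optimised kernel \cite{sriperumbudur}.

Our results are statistical, and we make no claim about the cost of optimising over these families. We also leave open their exact complexity when $n$ is much smaller than $1/\gamma^2$. Some condition on $n$ is needed in Theorem~\ref{thm:lowm}. On the line, a monotone profile is an average of indicators of symmetric intervals, so Theorem~\ref{thm:proj} gives order $1/\gamma^2$ in place of $1/\gamma^4$.

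\end{document}
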